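# When Predicted Noise Forgets the Data: Finite Noise Schedules in Denoising-Based Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

*Additive noise models* (ANMs) make it possible to tell cause from effect using observations of two variables. *Bivariate denoising diffusion* (BiDD), due to Meier et al., adds Gaussian noise to one variable, predicts that noise conditionally on the other, and tests whether the prediction is independent of the condition. We ask whether passing this test at finitely many noise levels forces an ANM, and give three results. First, it does not. For every finite schedule there are two distributions, not translates of each other, whose predicted noise has exactly the same law at every level. They yield an identifiable ANM on which the BiDD statistic vanishes in both directions, contradicting the BiDD consistency theorem as stated. Second, one level does suffice for bounded data, and for sub-Gaussian data once the injected noise is large enough. No log-concavity is needed. Third, including the slope of the denoiser in the test makes any single level sufficient for every identifiable ANM.

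## 1 Introduction

The joint law of two variables does not reveal which causes the other unless the mechanism is restricted. The ANM is a standard restriction, under which the direction is identifiable outside exceptional cases [2, 3]. Three kinds of ANM test are relevant here: (1) *independence of a regression residual* [2, 3], (2) *identities satisfied by the score function* [4–7], and (3) *independence of the noise predicted by a diffusion model* [8], as proposed in BiDD [1].

An independent residual certifies an ANM by definition. For predicted noise, only one implication is immediate: an ANM makes the prediction independent of the condition. To reject the anticausal direction, BiDD needs the converse. This is an inverse problem:

> *Do the laws of the predicted noise at finitely many noise levels determine a distribution up to translation?*

The predicted noise is a multiple of the score of the noised density. The score *function* determines that density, but an independence test sees only the distribution of its values.

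The closest earlier result is the moment measure theorem of Cordero-Erausquin and Klartag [9], which builds on Berman and Berndtsson [10]; see also [11]. It implies that two positive *log-concave* densities with the same score law are translates. This settles our question for log-concave data, and for data confined to an interval of length $2\sqrt t$, where $t$ is the noise variance. However, the conditional law of a cause given its effect is often multimodal, as happens with a quadratic mechanism. A different inverse problem, the MMSE conjecture [12, 13], retains only the second moment of the score but uses all noise levels. To our knowledge, the question above has not been studied beyond log-concavity.

**Contributions.**

- **Failure-Mode of Finite Schedules:** The answer is no for every finite schedule, and the undetermined distributions are weakly dense (Theorem 3.1). As a result, BiDD cannot orient some identifiable ANMs without mediators, even with exact denoisers and infinite data (Corollary 3.2).
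- **Guarantee under Light Tails:** One level $t$ determines a distribution among those satisfying $\mathbb E e^{\lambda X^2/t}<\infty$ for some $\lambda>2$ (Theorem 4.1). In particular, BiDD is correct at the population level for every identifiable ANM with a bounded cause.
- **A Rule without Tail Conditions:** The joint law of the prediction and its slope, at any one level, determines every distribution up to translation (Theorem 4.3).

## 2 Problem Setup

We consider real random variables generated by
$$Y=f(X)+N,\qquad N\perp\!\!\!\perp X. \tag{2.1}$$

**Assumption 2.1 (Identifiability).** There is no backward model $X=g(Y)+N'$ with $N'\perp\!\!\!\perp Y$.

This is the identifiability constraint of [1] with zero mediators.

Let $(A,B)$ be $(Y,X)$ or $(X,Y)$, and let $\varepsilon\sim\mathcal N(0,1)$ be independent of the pair. At *noise level* $t>0$, put
$$\tilde A_t=A+\sqrt t\,\varepsilon,\qquad \hat\varepsilon_{A,t}=\mathbb E[\varepsilon\mid \tilde A_t,B].$$
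The diffusion input $\sqrt{\bar\alpha}A+\sqrt{1-\bar\alpha}\,\varepsilon$ gives the same prediction with $t=(1-\bar\alpha)/\bar\alpha$. A *schedule* is a finite set $\mathcal T=\{t_1,\dots,t_m\}$ of distinct levels.

BiDD compares the mutual informations $\mathrm{MI}(\hat\varepsilon_{Y,t},X)$ and $\mathrm{MI}(\hat\varepsilon_{X,t},Y)$, and selects as the cause the condition with the smaller value. Its theory uses $t=1$, and its implementation takes a majority vote over 256 levels. All our statements concern these population quantities.

Let $\phi_t$ be the $\mathcal N(0,t)$ density. For a nonzero finite positive measure $\mu$, define
$$p_t^\mu=\mu*\phi_t,\qquad s_t^\mu=(\log p_t^\mu)',\qquad L_t\mu=\text{the image of }p_t^\mu(y)\,dy\text{ under }s_t^\mu .$$
We call $L_t\mu$ the *score law*. Lemma 2.2 (proof in Appendix A) restates the BiDD test in these terms.

**Lemma 2.2 (Independence and Score Laws).** *Let $\mu_b$ be the law of $A$ given $B=b$.*

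1. *$\hat\varepsilon_{A,t}\perp\!\!\!\perp B$ if and only if $L_t\mu_b$ is the same for almost every $b$.*
2. *An ANM from $B$ to $A$ exists if and only if almost all $\mu_b$ are translates of one law.*

Since $L_t$ is translation invariant, Eq. (2.1) gives $\mathrm{MI}(\hat\varepsilon_{Y,t},X)=0$, as shown in [1].

## 3 Failure-Mode of Finite Schedules

### 3.1 Separated Clusters

Score laws are nearly additive over distant clusters. If $Q_R$ is the translate of a law $Q$ by $R$, then $L_t(\frac12Q+\frac12Q_R)\to L_tQ$ as $R\to\infty$. A unimodal law and a bimodal law can therefore have almost the same score law.

This alone does not contradict consistency. Gaussian noise makes any two clusters interact, and infinite data would detect the smallest discrepancy. For bounded data a discrepancy always remains, by Theorem 4.1. Our main result (proof in Appendix B) is that infinitely many further clusters, of arbitrarily small total mass, can cancel it exactly.

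**Theorem 3.1 (Finite Schedules Fail).** *For every schedule $\mathcal T$ there are absolutely continuous probability measures $\mu,\nu$ with disjoint supports such that $\nu$ is not a translate of $\mu$ and*
$$L_t\mu=L_t\nu\qquad\text{for all }t\in\mathcal T .$$
*The measures $\mu$ that occur in such pairs are weakly dense among all probability measures.*

The key estimate concerns the mass needed for a correction. Suppose a density equals $e^{ax}$ on an interval of length of order $\sqrt{\log(1/\delta)}$. Near the middle of that interval, its smoothed score is within $\delta$ of $a$. Perturbing the density there edits the score law at resolution $\delta$, with a mass overhead of only $\delta^{-o(1)}$. Perturbations of $m$ different widths control the $m$ levels separately. The errors to be corrected have a little fractional smoothness, which pays for the overhead.

Cancelling an analytic quantity by infinitely many small terms is in the spirit of Wolff's series [15]. The successive approximation is the one used to prove the open mapping theorem.

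### 3.2 Consequence for BiDD

**Corollary 3.2 (BiDD Fails on an Identifiable ANM).** *For every schedule there is an ANM satisfying Assumption 2.1, with an absolutely continuous cause, a bounded $C^\infty$ mechanism and uniform noise, such that*
$$\hat\varepsilon_{Y,t}\perp\!\!\!\perp X\quad\text{and}\quad\hat\varepsilon_{X,t}\perp\!\!\!\perp Y\qquad\text{for all }t\in\mathcal T.$$

*Proof.* Take $\mu,\nu$ from Theorem 3.1 and let $X\sim(\mu+\nu)/2$. The supports are disjoint and closed, so some smooth $f:\mathbb R\to[1,2]$ equals $1$ on the first and $2$ on the second. Let $N\sim\mathcal U(0,1)$. The law of $X$ given $Y=y$ is $\mu$ for $y\in(1,2)$ and $\nu$ for $y\in(2,3)$. Apply Lemma 2.2. ∎

Every dependence measure therefore gives a tie at every level. BiDD breaks ties by the order of its inputs, so it is wrong for one of the two orders.

With $\mathcal T=\{1\}$, this contradicts Theorem 4.2 of [1] as stated. The proof given there additionally assumes everywhere-positive densities, which our example does not have. That proof infers dependence from the fact that the prediction is a nontrivial function of the condition. This inference is invalid even for positive densities: the causal prediction is a function of $\tilde Y_t-f(X)$, and it is independent of $X$.

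## 4 Causal Discovery from One Noise Level

We give two ways to obtain a guarantee. The first restricts the tails of the cause, and the second changes the statistic. Both theorems are proved in Appendix C.

### 4.1 Light Tails

If the score crosses a value only once, the score law reveals the density at the crossing point. This underlies the one-dimensional inversion formula in [9]. Without log-concavity, we show that light tails still leave uncountably many such values, and that they can be located from the score law alone.

**Theorem 4.1 (One Level Suffices under Light Tails).** *Let $t>0$ and $\lambda>2$, and let $\mu,\nu$ be probability measures that integrate $e^{\lambda x^2/t}$. If $L_t\mu=L_t\nu$, then $\nu$ is a translate of $\mu$.*

**Corollary 4.2 (Correctness of BiDD).** *Under Eq. (2.1) and Assumption 2.1, if $\mathbb Ee^{\lambda X^2/t}<\infty$ for some $\lambda>2$, then*
$$0=\mathrm{MI}(\hat\varepsilon_{Y,t},X)<\mathrm{MI}(\hat\varepsilon_{X,t},Y).$$

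*Proof.* Almost every conditional law of $X$ given $Y$ inherits the integrability condition. Combine Theorem 4.1 with Lemma 2.2. ∎

The corollary places no further condition on $f$ or $N$. It applies at every level when $X$ is bounded, and at every $t>4$ when $X$ is standard Gaussian.

### 4.2 Adding the Slope of the Denoiser

Let $\hat\varepsilon'_{A,t}$ be the derivative of the denoiser with respect to its noised input, evaluated at $(\tilde A_t,B)$.

**Decision Rule 1 (Prediction and Slope).** *Fix any $t>0$. Conclude that $X$ causes $Y$ if*
$$\mathrm{MI}\big((\hat\varepsilon_{Y,t},\hat\varepsilon'_{Y,t}),X\big)<\mathrm{MI}\big((\hat\varepsilon_{X,t},\hat\varepsilon'_{X,t}),Y\big),$$
*and that $Y$ causes $X$ if the reverse strict inequality holds.*

**Theorem 4.3 (Correctness of Decision Rule 1).** *For any real pair $(A,B)$ and any $t>0$, we have $(\hat\varepsilon_{A,t},\hat\varepsilon'_{A,t})\perp\!\!\!\perp B$ if and only if an ANM from $B$ to $A$ exists. Hence Decision Rule 1 is correct under Eq. (2.1) and Assumption 2.1.*

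**Discussion.** The construction in Theorem 3.1 gives no control of the tails, and we do not claim that its distributions have finite variance. We leave open the exact tail condition separating Theorems 3.1 and 4.1, and whether Corollary 3.2 can hold with everywhere-positive densities. We report no experiments. The finite-sample cost of estimating the slope remains to be studied.

# Appendix

## A Proof of Lemma 2.2

Tweedie's formula [14], obtained by differentiating $\mu_b*\phi_t$, gives
$$\hat\varepsilon_{A,t}=-\sqrt t\,s_t^{\mu_B}(\tilde A_t). \tag{A.1}$$
Given $B=b$, the variable $\tilde A_t$ has density $p_t^{\mu_b}$. This proves part 1.

An ANM clearly makes the $\mu_b$ translates of one law. Conversely, if they are translates, let $g(b)$ be the smallest median of $\mu_b$. Then $g$ is measurable and $A-g(B)\perp\!\!\!\perp B$. ∎

## B Proof that Finite Schedules Fail (Theorem 3.1)

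After fixing notation, we proceed in five steps.

1. We upgrade weak convergence of score laws to convergence in a fractional Sobolev norm.
2. We show that distant clusters add their score laws in that norm.
3. We approximate any small bump by a difference of such additions.
4. We decompose an arbitrary error into bumps.
5. We correct the errors successively.

### Notation and Preliminaries

Throughout, $t$ ranges over $\mathcal T$ and $L\mu=(L_{t_1}\mu,\dots,L_{t_m}\mu)$. We identify densities with measures. Constants $c,C>0$ may change from line to line. In these preliminaries and in Steps 3–4, they depend only on $\mathcal T$ unless indicated.

The map $L$ is positively homogeneous. If $\mu_n\to\mu\ne0$ in total variation, then $L\mu_n\to L\mu$ weakly, because the smoothed densities converge in $L^1$ and the scores converge pointwise.

**Blocks.** A *block* is a positive function $\beta$ with $\operatorname{Lip}(\log\beta)<1$ and $\sup_x e^{|x|/4}\beta(x)<\infty$. Sums, translates and positive multiples of blocks are blocks. From $(p_t^\beta)'=\beta'*\phi_t$ and $e^{-|x-y|}\le\beta(x)/\beta(y)\le e^{|x-y|}$, we get
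$$|s_t^\beta|\le\operatorname{Lip}(\log\beta),\qquad p_t^\beta\ge c\beta,\qquad |(p_t^\beta)^{(i)}|\le C\beta\quad(0\le i\le3). \tag{B.1}$$

**Nondegeneracy.** Put $W(p)=pp''-(p')^2=p^2(\log p)''$ and $\eta=1/20$. Call $\mu$ *nondegenerate* if
$$\sum_t\int e^{-|y|/4}\,|W(p_t^\mu)(y)|^{-\eta}\,dy<\infty .$$
Our reference block is $q(x)=\operatorname{sech}(x/2)$. It satisfies
$$|W(p_t^q)(y)|\ge ce^{-2|y|}, \tag{B.2}$$
and so is nondegenerate.

To prove (B.2), note that $t(s_t^q)'(y)$ is the covariance of $x$ and $(\log q)'(x)$ under the density proportional to $q(x)\phi_t(y-x)$. It is negative because $(\log q)'$ is strictly decreasing. Thus $W(p_t^q)$ never vanishes. Also, $q(x)=2e^{-x/2}-2e^{-3x/2}+O(e^{-5x/2})$ on all of $\mathbb R$. Convolving with $\phi_t$ and its derivatives gives $W(p_t^q)(y)=-c_te^{-2y}+O(e^{-3y})$ as $y\to+\infty$, with $c_t>0$. Symmetry completes the proof.

**Generic weights.** Let $J$ be a bounded box in one or two dimensions, $P$ a polynomial of degree at most two, and $P_*$ any of its coefficients. Then
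$$\int_J|P|^{-\eta}\le C_J|P_*|^{-\eta}. \tag{B.3}$$
In one variable, factoring $P$ over its complex roots $w_i$ gives $|P(w)|\ge c_J|P_*|\prod_i\min(1,|w-w_i|)$ on $J$. This suffices since $2\eta<1$. In two variables, apply the one-variable bound twice.

**Masks.** Masks will keep the two supports disjoint. Partition $\mathbb R$ into a locally finite family of intervals $I$ with $|I|\le b_0\inf_Ie^{-x^2}$. Let $\sigma_1$ equal $4$ on the closed first quarter of each interval and $0$ elsewhere. Define $\sigma_2$ in the same way using third quarters.

For either *mask* $\sigma$, the function $\sigma-1$ has a primitive bounded in modulus by $b_0e^{-x^2}$. One integration by parts, using $|\beta'|\le\beta$, gives for every block
$$\big|(p_t^{\sigma\beta}-p_t^\beta)^{(i)}(y)\big|\le Cb_0e^{-cy^2}\beta(y)\qquad(0\le i\le3). \tag{B.4}$$
A *state* is a nondegenerate measure $\sigma\beta$, with $\beta$ a block, such that $\sup_{t,y}|s_t^{\sigma\beta}(y)|<1$.

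Fix $b_0$ so small that the last two bounds in (B.1) hold for $p_t^{\sigma\beta}$ for every block $\beta$, and that $\sigma_1q$ and $\sigma_2q$ are states. This is possible by (B.2) and (B.4).

**The error space.** For integrable $E:\mathbb R\to\mathbb R^m$, put $\omega_E(h)=\sup_{|v|\le h}\|E(\cdot+v)-E\|_1$. With $\alpha=1/50$, define
$$\|E\|=\|E\|_1+\int_0^1\omega_E(h)\,h^{-1-\alpha}\,dh .$$
Let $\mathcal B$ be the Banach space of functions $E$ of finite norm that vanish outside $[-1,1]$, satisfy $\int uE_j(u)\,du=0$ for all $j$, and have $\int E_j$ independent of $j$. We call this common integral the *mass* of $E$. Splitting the integral at $\delta\le1$ gives
$$\|E\|\le C\delta^{-\alpha}\big(\|E\|_1+\delta\|E'\|_1\big). \tag{B.5}$$

We also use the following compactness fact.

**(K)** If $E_n\in\mathcal B$ are bounded in $L^1$, converge weakly as measures, and satisfy $\omega_{E_n}(h)\le Ch^{1/41}$ uniformly, then they converge in $\mathcal B$.

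Indeed, the Kolmogorov–Riesz theorem gives convergence in $L^1$. Dominated convergence then handles the second term of the norm.

### Step 1: Regularity of Score Laws

**Lemma B.1 (Strong Convergence).** *Let $\mu_n$ be blocks or states with bounded masses and*
$$\sup_n\sum_t\int p_t^{\mu_n}|W(p_t^{\mu_n})|^{-\eta}<\infty.$$
*Then $L\mu_n\in\mathcal B$. If $L\mu_n$ converges weakly, it converges in $\mathcal B$.*

*Proof.* We use a standard integration by parts, as in [16]. Write $p,s$ for one smoothed density and its score. The functions $p,s,s''$ are bounded uniformly in $n$. Since $s'=W(p)/p^2$, we also have $\int p|s'|^{-\eta}\le C$.

Let $g$ be continuous with $|g|\le1$, and put $G(u)=\int_u^{u+h}g$ for $0<h\le1$. For $0<b\le1$,
$$\int G'(s)\,p=\int G'(s)\frac{b^2p}{(s')^2+b^2}-\int G(s)\Big(\frac{s'p}{(s')^2+b^2}\Big)' .$$
Since $|G'|\le2$ and $|G|\le h$, the right side has modulus at most $Cb^\eta+Chb^{-2}$. Taking $b=h^{1/(2+\eta)}$ shows that translation by $h$ changes $L_t\mu_n$ by at most $Ch^{1/41}$ in total variation.

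In particular, $L_t\mu_n$ has a density. It is supported in $[-1,1]$, has the mass of $\mu_n$, and has first moment $\int p'=0$. Apply (K). ∎

### Step 2: Adding Distant Clusters

Call $F\in\mathcal B$ *attainable* if, for every state $\mu$ and every $\kappa>0$, there is a state $\mu'\ge\mu$ with the same mask such that
$$\|L\mu'-L\mu-F\|<\kappa.$$
The attainable elements form a closed convex cone. Closure under sums follows by applying the definition twice, and closure under positive multiples follows from homogeneity.

**Lemma B.2 (Insertion).** *If $\beta$ is a nondegenerate block, then $L\beta$ is attainable. One can take $\mu'=\mu+\sigma\,\gamma(\cdot-R)$, where $\gamma$ is a block with $\|\gamma-\beta\|_1<\kappa$ and $R$ is arbitrarily large.*

*Proof.* For $w\in(0,2)^2$ and positive integers $R$, set
$$\gamma_w=w_1\beta+w_2q,\qquad \mu_{R,w}=\mu+\sigma\,\gamma_w(\cdot-R),\qquad p=p_t^{\mu_{R,w}}.$$
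For each $y$, $W(p)(y)$ is a polynomial of degree at most two in $w$. Its constant coefficient is $W(p_t^\mu)(y)$. By (B.3), all the $\mu_{R,w}$ are nondegenerate for almost every $w$.

The score of $p$ is a weighted average of the scores of the two summands. By (B.4), the second score has modulus at most $\operatorname{Lip}(\log\gamma_w)+Ce^{-cy^2}$. This is bounded by a constant less than $1$ outside a compact set independent of $R$. On that compact set, its weight tends uniformly to zero. Hence, for almost every $w$, the measure $\mu_{R,w}$ is a state for all large $R$.

Next we verify the hypothesis of Lemma B.1. For large $R$:

- On $y\le R/2$, we have $p\le Ce^{-|y|/4}$. Here we use the constant coefficient of $W(p)$ in (B.3).
- On $y\ge R/2$, we have $p\le Ce^{-|y-R|/4}$. Here we use the coefficient of $w_2^2$. By (B.2) and (B.4), its modulus is at least $ce^{-2|y-R|}-Ce^{-cy^2}\ge\frac c2e^{-2|y-R|}$.

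It follows that $\int dw\sum_t\int p|W(p)|^{-\eta}\,dy$ is bounded in $R$. By Fatou's lemma, for almost every $w$ the inner sum is bounded along some sequence $R\to\infty$.

As $R\to\infty$, we have $p\to p_t^\mu$ and $p(\cdot+R)\to p_t^{\gamma_w}$ locally in $C^1$. The mass far from both $0$ and $R$ is uniformly small. Thus $L\mu_{R,w}\to L\mu+L\gamma_w$ weakly. By Lemma B.1, the convergence holds in $\mathcal B$ along the chosen sequence.

It remains to make $L\gamma_w$ close to $L\beta$. Applying (B.3) after rescaling $v$ gives, for all $0<b\le1$,
$$\frac1b\int_0^b\Big[\sum_t\int e^{-|y|/4}|W(p_t^{\beta+vq})|^{-\eta}dy\Big]dv\le C_\beta .$$
The set $V$ on which the bracket is at most $2C_\beta$ therefore occupies at least half of each interval $(0,b)$. By Lemma B.1, $L(\beta+vq)\to L\beta$ in $\mathcal B$ as $v\to0$ within $V$.

The weights with $w_1$ near $1$ and $w_2/w_1\in V$ small form a set of positive measure. Choose one outside the null sets above. ∎

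We next average over exponential tilts. Completing the square gives
$$p_t^{e^{\theta x}\beta}(y)=e^{\theta y+t\theta^2/2}\,p_t^\beta(y+t\theta). \tag{B.6}$$
So $L_t(e^{\theta x}\beta)$ is the image of $e^{\theta y-t\theta^2/2}p_t^\beta(y)\,dy$ under $s_t^\beta+\theta$. Define
$$\mathcal A(\chi,\beta)=\int\chi(\theta)\,L(e^{\theta x}\beta)\,d\theta.$$
Its component at level $t$ has density
$$u\mapsto\int k\big(u-s_t^\beta(y),y\big)\,p_t^\beta(y)\,dy,\qquad k(\theta,y)=\chi(\theta)e^{\theta y-t\theta^2/2}. \tag{B.7}$$

**Lemma B.3 (Tilt Averages).** *Let $0<\delta\le1/8$. Let $\beta$ be a block with $\operatorname{Lip}(\log\beta)\le1-2\delta$ and $\beta=O(e^{-|x|/2})$. If $\chi\ge0$ is Lipschitz and supported in $[-\delta,\delta]$, then $\mathcal A(\chi,\beta)$ is attainable. Its mass is at most $\|\chi\|_1\int e^{\delta|x|}\beta$.*

*Proof.* Put $\beta_v=\beta+vq$. By (B.2) and (B.3), for almost every $v\in(0,1)$,
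$$\sum_t\int e^{-|y|/8}|W(p_t^{\beta_v})|^{-\eta}<\infty.$$
Fix such a $v$. For $|\theta|\le\delta$, the function $e^{\theta x}\beta_v$ is a block. By (B.6), tilting shifts $W$ by $t\theta$ and multiplies it by $e^{2\theta y+t\theta^2}$. These blocks are therefore nondegenerate, uniformly in $\theta$.

Lemma B.1 shows that $\theta\mapsto L(e^{\theta x}\beta_v)$ is continuous into $\mathcal B$. Lemma B.2 and Riemann sums then show that $\mathcal A(\chi,\beta_v)$ is attainable.

By (B.7), the derivative of $\mathcal A(\chi,\beta_v)$ is bounded in $L^1$ uniformly in $v$. Letting $v\to0$ and using (K) proves attainability. The mass bound follows from the definition. ∎

### Step 3: Approximating One Bump

Let $\mathcal D(M)$ be the set of differences $F_+-F_-$ of attainable elements whose masses sum to at most $M$.

**Lemma B.4 (Cost of a Bump).** *For each $\kappa>0$ there is $C_\kappa$ with the following property. Let $0<\delta\le1/8$ and $|a|\le1-3\delta$. Let $\psi:\mathbb R\to\mathbb R^m$ be smooth and supported in $[a-\delta,a+\delta]$, and put*
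$$S=\delta^{-2-\alpha}\sum_{i=0}^4\delta^i\|\psi^{(i)}\|_1 .$$
*Then some $D\in\mathcal D(C_\kappa S)$ satisfies $\|D-\psi''\|\le\kappa S$.*

*Proof.* **Separating the levels.** Define the $m\times m$ matrix
$$H_{jl}(u)=e^{-t_ju^2/2}\int e^{uy}\,\phi'_{t_j+t_l}(y)^2\,dy .$$
By Plancherel's theorem,
$$H_{jl}(u)=\frac{e^{(t_l-t_j)u^2/4}}{2\pi}\int\Big(\xi^2+\frac{u^2}4\Big)e^{-t_j\xi^2}e^{-t_l\xi^2}\,d\xi .$$
Up to conjugation by a diagonal matrix, this is the Gram matrix of linearly independent functions. So $H(u)$ has a smooth inverse. Set $\chi(\theta)=H(a+\theta)^{-1}\psi(a+\theta)$. Then
$$\|\chi^{(i)}\|_1\le C\delta^{2+\alpha-i}S\qquad(0\le i\le4). \tag{B.8}$$

**The construction.** Let $z=\tau\delta$ and $\ell=C_0\sqrt{\log(1/z)}$. Here $C_0$ will depend only on $\mathcal T$, and $\tau$ will be small in terms of $\kappa$.

Let $\beta$ be the continuous function equal to $e^{ax}$ on $[-\ell,\ell]$, with logarithmic slope $1/2$ to the left of this interval and $-1/2$ to the right. For $|\zeta|\le z$, put
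$$\beta_{l,\zeta}=\beta\cdot(1+\zeta\phi_{t_l}).$$
For small $\tau$, these functions satisfy the hypotheses of Lemma B.3, since $\operatorname{Lip}(\log\beta_{l,\zeta})\le1-3\delta+Cz$. Define
$$D=z^{-2}\sum_{l=1}^m\big[\mathcal A(\chi_l,\beta_{l,z})+\mathcal A(\chi_l,\beta_{l,-z})-2\mathcal A(\chi_l,\beta)\big].$$

**The cost.** Splitting each $\chi_l$ into positive and negative parts gives $D\in\mathcal D(M)$ with
$$M\le Cz^{-2}e^{2\ell}\|\chi\|_1\le C\tau^{-2-\alpha}S.$$
The second inequality uses (B.8) and $e^{2\ell}\le Cz^{-\alpha}$.

**The second variation.** Fix $j,l$ and write $t=t_j$, $p=p_t^\beta$ and $r=p_t^{\beta\phi_{t_l}}/p$. The smoothed density and score of $\beta_{l,\zeta}$ are
$$p_\zeta=p(1+\zeta r),\qquad s_\zeta=\frac{p'}p+\frac{\zeta r'}{1+\zeta r}.$$
Direct differentiation shows that, for every smooth $g$,
$$\partial_\zeta^2\big[p_\zeta\,g(s_\zeta)\big]=g''(s_\zeta)\,\Gamma_\zeta,\qquad \Gamma_\zeta=\frac{p\,(r')^2}{(1+\zeta r)^3}.$$
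Let $k$ be as in (B.7), with $\chi_l$ in place of $\chi$. By Taylor's formula, the $l$-th term of $D_j$ is $\Psi_{jl}''$, where
$$\Psi_{jl}(u)=\int_{-z}^z\frac{z-|\zeta|}{z^2}\int k\big(u-s_\zeta(y),y\big)\,\Gamma_\zeta(y)\,dy\,d\zeta . \tag{B.9}$$
The weight in $\zeta$ has integral one.

If $\beta$ is replaced by $e^{ax}$ on the whole line, then by (B.6) the functions $p,r,\Gamma_0$ become
$$p_*(y)=e^{ay+ta^2/2},\qquad r_*(y)=\phi_{t+t_l}(y+ta),\qquad \Gamma_*=p_*(r_*')^2.$$
A change of variables gives
$$\int k(u-a,y)\,\Gamma_*(y)\,dy=H_{jl}(u)\,\chi_l(u-a). \tag{B.10}$$
The sum of (B.10) over $l$ is $\psi_j(u)$.

**The error.** We claim that, for large enough $C_0$,
$$\int e^{|y|}\big(|\Gamma_\zeta-\Gamma_*|+|s_\zeta-a|\,\Gamma_*\big)\,dy\le Cz\qquad(|\zeta|\le z). \tag{B.11}$$
The bound $\beta(x)\le\beta(y)e^{|x-y|}$ and (B.1) give $|r|+|r'|\le Ce^{-cy^2}$. Since $p\le Ce^{|y|}$, it follows that $\Gamma_\zeta,\Gamma_*\le Ce^{-cy^2}$. The region $|y|>\ell/2$ thus contributes at most $Ce^{-c\ell^2}$.

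Now let $|y|\le\ell/2$. The functions $\beta$ and $e^{ax}$ agree on $[-\ell,\ell]$ and are at most $e^{|x|}$ everywhere. So $p$, $pr$ and their first derivatives differ from the starred versions by at most $Ce^{-c\ell^2}$, while $p,p_*\ge ce^{-\ell/2}$. Consequently,
$$|s_\zeta-a|\le Cz+Ce^{-c\ell^2},\qquad |\Gamma_\zeta-\Gamma_*|\le Cze^{-cy^2}+Ce^{-c\ell^2}.$$
The integral in (B.11) is therefore at most $Cz+Ce^{-c\ell^2}$. Choosing $C_0$ with $cC_0^2\ge1$ proves the claim.

By (B.8), $\|\partial_\theta^ik(\cdot,y)\|_1\le Ce^{|y|}\delta^{2+\alpha-i}S$ for $i\le4$. Compare (B.9) with (B.10), bounding the effect of the shift $s_\zeta-a$ by one further derivative. For $i=2,3$, (B.11) yields
$$\Big\|\Big(\sum_l\Psi_{jl}-\psi_j\Big)^{(i)}\Big\|_1\le Cz\,\delta^{1+\alpha-i}S=C\tau\,\delta^{2+\alpha-i}S .$$
Now (B.5) gives $\|D-\psi''\|\le C\tau S$, with $C$ independent of $\tau$. Take $\tau\le\kappa/C$. ∎

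### Step 4: Approximating Any Error

**Lemma B.5 (Bounded Cost).** *There is $C_*$ such that every $E\in\mathcal B$ lies in the closure of $\mathcal D(C_*\|E\|)$.*

*Proof.* We use an atomic decomposition [17] with one-sided kernels [18].

Subtracting a multiple of $Lq$, at cost at most $\|E\|$, reduces to the case of mass zero. Then $E=\Psi''$ with $\Psi$ supported in $[-1,1]$. A smooth cutoff splits $\Psi$ into parts supported in $[-1,\frac12]$ and $[-\frac12,1]$, whose second derivatives have norm at most $C\|E\|$. We treat the first part, denoted $\Phi$. The second is symmetric.

Choose a smooth $\vartheta$ supported in $[\frac18,\frac14]$, with integral one and vanishing first and second moments. Put $\vartheta_n(u)=2^n\vartheta(2^nu)$ and
$$\Phi_0=\vartheta_0*\Phi,\qquad \Phi_n=(\vartheta_n-\vartheta_{n-1})*\Phi\quad(n\ge1).$$
Then $\Phi_n$ is supported in $[-1+2^{-n-3},\frac34]$. The series $\sum_n\Phi_n''$ converges to $\Phi''$ in $L^1$, and hence in $\mathcal B$ by dominated convergence.

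The moment conditions give $\vartheta_n-\vartheta_{n-1}=2^nZ'''(2^n\cdot)$ for a fixed smooth $Z$ supported in $[\frac18,\frac12]$. Therefore
$$\Phi_n^{(i)}=2^{n(i-2)}\,\big[2^nZ^{(i+1)}(2^n\cdot)\big]*\Phi''.$$
The kernel in brackets has integral zero, so
$$\|\Phi_n^{(i)}\|_1\le C2^{n(i-2)}\,\omega_{\Phi''}(2^{-n})\qquad(n\ge1,\ 0\le i\le4).$$
For $n=0$, the same norms are at most $C\|E\|$.

Cut $\Phi_n$ with a smooth partition of unity at scale $\delta=2^{-n-5}$. Each nonzero piece is supported in some $[a-\delta,a+\delta]$ with $|a|\le1-3\delta$. The quantities $S$ of Lemma B.4, summed over all pieces and all $n$, are at most
$$C\|E\|+C\sum_{n\ge1}2^{n\alpha}\omega_{\Phi''}(2^{-n})\le C\|E\| .$$
Truncate the series and apply Lemma B.4 to each remaining piece, with a small fixed $\kappa$. This gives $D\in\mathcal D(C\|E\|)$ with $\|E-D\|\le\|E\|/2$.

Repeat with $E-D$ in place of $E$. The errors tend to zero, and the costs are bounded by a geometric series. ∎

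### Step 5: Conclusion

Let $Q$ be any nondegenerate block of mass one, and let $\kappa>0$ be small. Start from the states $\kappa\sigma_1q$ and $\kappa\sigma_2q$. Using Lemma B.2, insert $Q$ once into the first, and insert $Q/2$ twice, far apart, into the second. Since $LQ=2L(Q/2)$, the resulting states satisfy
$$\|L\mu_0-L\nu_0\|\le C_1\kappa,$$
with $C_1$ independent of $\kappa$.

Suppose that $E_n=L\mu_n-L\nu_n$ has norm at most $C_1\kappa2^{-n}$. By Lemma B.5, $E_n$ can be approximated arbitrarily well by $F_+-F_-$, where $F_\pm$ are attainable with total mass at most $C_*\|E_n\|$. Apply the definition of attainability to $\mu_n$ with $F_-$, and to $\nu_n$ with $F_+$. With small enough tolerances, we obtain states $\mu_{n+1}\ge\mu_n$ and $\nu_{n+1}\ge\nu_n$ such that
$$\|E_{n+1}\|\le C_1\kappa2^{-n-1},$$
and the added mass is at most $(C_*+1)C_1\kappa2^{-n}$.

The two sequences therefore converge in total variation to absolutely continuous measures $\mu,\nu$, and $L\mu=L\nu$. Their supports lie in the disjoint closed sets $\{\sigma_1>0\}$ and $\{\sigma_2>0\}$. Their masses are equal and are $1+O(\kappa)$, so we may normalize both to be probability measures.

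The starting states and all corrections have total mass $O(\kappa)$, so they change the smoothed densities by $O(\kappa)$ uniformly. Take $\kappa$ small and the three initial shifts large and far apart. By (B.4), $\max p_{t_1}^\mu$ is then close to $\max p_{t_1}^Q$, while $\max p_{t_1}^\nu$ is close to half of it. Thus $\nu$ is not a translate of $\mu$.

It remains to prove density. Since $\sigma_1(\cdot+R)\gamma\to\gamma$ weakly as $R\to\infty$, translating both measures back by the shift of the first insertion makes $\mu$ as weakly close to $Q$ as desired.

Any probability law can be approximated weakly by a compactly supported law convolved with a narrow Laplace density. Rescale the line, and with it the schedule, so that this Laplace density is proportional to $e^{-|x|/2}$. The approximant is then a block. By (B.2) and (B.3), adding $vq$ makes it nondegenerate for almost every small $v>0$. After normalization it can serve as $Q$, and scaling back completes the proof. ∎

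## C Proofs for Section 4

### C.1 A Rigidity Lemma

**Lemma C.1 (Matching Branches).** *Let $p,s$ and $\tilde p,\tilde s$ be the smoothed densities and scores of probability measures $\mu$ and $\nu$ at one level. Suppose that, for uncountably many $u$, there are $y,\tilde y$ with $s(y)=\tilde s(\tilde y)=u$ and either $p(y)=\tilde p(\tilde y)$ or $s'(y)=\tilde s'(\tilde y)$. Then $\nu$ is a translate of $\mu$.*

*Proof.* Both scores are real analytic and nonconstant. Each has countably many critical points, and hence countably many analytic inverse branches. So there are branches $y(u)$ and $\tilde y(u)$ for which one of the two alternatives holds at uncountably many $u$. By the identity theorem, it holds on an interval.

In the first case, differentiating $\log p(y(u))=\log\tilde p(\tilde y(u))$ gives $uy'(u)=u\tilde y'(u)$. In the second case, $y'=\tilde y'$ directly. In both cases $\tilde y-y$ is a constant $b$.

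Thus $\tilde s=s(\cdot-b)$ on an interval, and hence everywhere. Both densities have integral one, so $\tilde p=p(\cdot-b)$. Gaussian convolution is injective, which gives the claim. ∎

### C.2 Proof of Theorem 4.1

Rescale so that $t=1$. Put $p=p_1^\mu$ and $U=-p'/p$. Then $U(y)=y-\bar x(y)$, where $\bar x(y)$ is the mean of the posterior $\phi_1(y-x)\mu(dx)/p(y)$. Since $\bar x'$ is the posterior variance, $U'\le1$. The function
$$G(u)=\int_{\{U>u\}}Up\,dy=\int_{\{U>u\}}(-p')\,dy$$
is determined by $L_1\mu$. It is continuous because the level sets of $U$ are countable.

**Step 1: Growth of $U$.** The posterior expectation of $\exp(\lambda x^2+(y-x)^2/2)$ is a constant divided by $p(y)$. Jensen's inequality gives
$$\lambda\bar x^2+U^2/2\le-\log p+C. \tag{C.1}$$
Restricting $\mu$ to a bounded set of positive mass shows that $-\log p(y)\le y^2/2+C(|y|+1)$. Hence
$$(\lambda+\tfrac12)\bar x^2-y\bar x\le C(|y|+1).$$
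This forces $|\bar x|\le|y|/2$ for large $|y|$, so $U(y)\to\pm\infty$ as $y\to\pm\infty$.

Let $y_0$ be the largest zero of $U$. From now on we consider only $u>\max_{y\le y_0}U(y)$. For such $u$, the set $\{U\ge u\}$ lies in $(y_0,\infty)$, where $U>0$ and $p$ is decreasing.

**Step 2: A lower bound on $G$.** Let $y_u$ be the first point at which $U=u$, and write $x_u=\bar x(y_u)=y_u-u$. On $[y_0,y_u]$ we have $U(y)\le\min(y-y_0,u)$. Integrating,
$$-\log p(y_u)\le u^2/2+ux_u+O(u).$$
Comparison with (C.1) gives $\lambda x_u^2\le ux_u+O(u)$, so $x_u\le u/\lambda+O(1)$. Therefore
$$-\log p(y_u)\le\big(\tfrac12+\tfrac1\lambda\big)u^2+O(u).$$
Since $U'\le1$, we have $U>u$ on $(y_{u+1}-1,y_{u+1})$, and so $G(u)\ge u\,p(y_{u+1})$. As $\lambda>2$, it follows that
$$K(u):=e^{u^2}G(u)\to\infty.$$

Call $u$ *good* if $K(b)>K(u)$ for all $b>u$. For each sufficiently large value, the last point at which $K$ takes that value is good. There are therefore uncountably many good points beyond any bound. They are the same for $\mu$ and $\nu$, because they depend only on $G$.

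**Step 3: Large good values are crossed once.** The set $\{U>u\}$ consists of a half-line $(a_3,\infty)$ and finitely many bounded intervals. Suppose that a bounded interval is present. Let $b>u$ be the maximum of $U$ over the bounded intervals, attained in $(a_1,a_2)$. Let $a_4$ be the first point after $a_3$ at which $U=b$. Put $\varrho=e^{-(b^2-u^2)/2}$.

For $y_0\le y<y'$, the bounds $U\ge0$ and $U'\le1$ give
$$\log\frac{p(y)}{p(y')}=\int_y^{y'}U\ge\int_y^{y'}UU'=\frac{U(y')^2-U(y)^2}{2}.$$
Together with the monotonicity of $p$, this yields $p(a_3)\le p(a_2)\le\varrho\,p(a_1)$ and $p(a_4)\le\varrho\,p(a_3)$. Since $\{U>b\}\subset(a_4,\infty)$,
$$G(b)\le p(a_4)\le\varrho\,p(a_3),\qquad G(u)\ge p(a_1)-p(a_2)+p(a_3)\ge p(a_3)/\varrho .$$
Thus $G(b)\le\varrho^2G(u)$. Equivalently, $K(b)\le K(u)$, so $u$ is not good.

**Step 4: Conclusion.** For every large good $u$, the set $\{U>u\}$ is a half-line. Its endpoint $y$ satisfies $s_1^\mu(y)=-u$ and $p(y)=G(u)$. The same holds for $\nu$, with the same value $G(u)$. Lemma C.1 completes the proof. ∎

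### C.3 Proof of Theorem 4.3

By (A.1), the law of $(\hat\varepsilon_{A,t},\hat\varepsilon'_{A,t})$ given $B=b$ is the law of $-\sqrt t\,(s,s')$ under $p$, where $p=p_t^{\mu_b}$ and $s=s_t^{\mu_b}$. This law is unchanged by translating $\mu_b$, so an ANM implies independence.

Conversely, suppose that two conditional laws give the same law for this pair. In the notation of Lemma C.1, the point $(s(y),s'(y))$ then lies on the curve $(\tilde s,\tilde s')(\mathbb R)$ for Lebesgue-almost every $y$, because $p>0$. The level sets of $s$ are countable, so these points cover uncountably many values of $s$. By Lemma C.1, the two conditional laws are translates. Lemma 2.2 now gives an ANM from $B$ to $A$.

Under Eq. (2.1) and Assumption 2.1, the left side of Decision Rule 1 is therefore zero and the right side is positive. ∎
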